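# Basis-Free Learning of Low-Rank Conditional Expectation Operators on Random Column Views

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conditional expectation operator between two random views of a table with $p$ columns, each taking at most $q$ values. Columns are revealed at a uniformly random rate and divided at random between the views, while training uses complete rows. For fixed $d$ and $\varepsilon$, we give an algorithm that is polynomial in $pq$ and, for every distribution of the rows, estimates the joint law of the views with expected $\ell_1$ error at most $36\,\mathrm{opt}+\varepsilon$. Here $\mathrm{opt}$ is the expected error of the best rank-$d$ density ratio model with unrestricted factors. The estimate is built from bounded-depth forests and need not have rank $d$. If the density ratio has a bounded third moment, we also learn the operator in Hilbert–Schmidt norm, together with nearly optimal rank-$d$ factors. Both results follow from a structure theorem: the density ratio of a random split is bounded with high probability exactly when a bounded number of product distributions dominates most of the law. The learning guarantee fails if the split is prescribed, or if all columns are revealed.

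## 1 Introduction

For a pair $(X,Y)$, the operator $\mathsf E g(x)=\mathbb E[g(Y)\mid X=x]$ collects all regressions of a function of $Y$ on $X$. Its kernel is the density ratio

$$
\kappa=\frac{dP_{X,Y}}{d(P_X\otimes P_Y)}=1+\sum_{i\ge1}\sigma_i\,\phi_i^\star\otimes\psi_i^\star .
$$

Ramos, Fröhlich, Perazzo and Pontil (2026) set out to learn the leading terms of this expansion without choosing a basis. Their Functional Spectral-Newton Method (FSNM) fits $\kappa\approx1+\phi^\top\psi$ with regression trees. Its benchmark is the best rank-$d$ model over all factors. Its convergence theory, however, assumes that trees approximate the required regressions, and its sample bound concerns a fixed function class.

Some such restriction appears unavoidable. A rank-one kernel can encode an arbitrary Boolean function of $X$, and learning it takes exponentially many samples. This example depends on a particular division of the columns between $X$ and $Y$. In tabular self-supervision, the learner chooses the views by selecting columns (Ucar et al., 2021). We therefore ask:

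> *If the views are drawn at random, can an efficient learner compete with every low-rank model, with no assumption on its factors or on the table?*

For finite-valued columns, we show that it can. Our contributions are as follows.

1. **A structure theorem.** Suppose the density ratio of a random split exceeds $B$ with probability $\eta$. Then, apart from mass $6\eta+\varepsilon$, the law of the table lies below a sum of $(2B)^{O(1/\varepsilon)}$ product distributions. A converse also holds (Theorem 4.1).
2. **A basis-free oracle inequality.** For fixed $d$ and $\varepsilon$, a polynomial-time algorithm comes within a factor $36$, plus $\varepsilon$, of the best rank-$d$ model in expected $\ell_1$ error. The views are random, with a uniformly random rate, and the law of the table is arbitrary (Theorem 4.3).
3. **Spectral recovery.** For the same views, a third-moment bound on $\kappa$ suffices to learn the operator and nearly optimal rank-$d$ factors in polynomial time (Corollary 4.4).
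4. **Necessity of the randomization.** With a prescribed split, or with no hidden columns, exponentially many samples can be required (Proposition 4.5).

### 1.1 Related work

**Learning conditional expectation operators.** Kostic et al. (2024) use neural factors, and Chapman (2026) uses boosted trees for canonical correlation analysis. Minimax rates for low-rank kernels are known under smoothness assumptions (Löffler and Picard, 2021; Chhor et al., 2024). Without smoothness, the optimal sample size is essentially linear in the number of possible values of a view (Jain and Orlitsky, 2020; Chhor et al., 2024). In our setting that number is exponential in $p$.

**Learning low-rank distributions.** Mixtures of a constant number of product distributions are learnable in polynomial time (Feldman et al., 2008; Chen and Moitra, 2019). Diakonikolas et al. (2016) allow misspecification for two balanced components. Sequence distributions of low rank in a prescribed order are learnable with conditional queries (Kakade et al., 2023; Liu and Moitra, 2025). We use ordinary samples, assume no latent model, and allow arbitrary misspecification.

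**Decompositions into products.** Conditioning on random coordinates reduces dependence among the others (Montanari, 2008; Raghavendra and Tan, 2012). The result closest to Theorem 4.1 is due to Austin (2020), who decomposes measures of small dual total correlation into pieces that are mostly close to products in transportation distance. Our hypothesis is a tail probability, and our conclusion is pointwise domination. The proof uses an entropy calculation from this line of work and random covering as in Wyner (1975). It also combines the self-correction idea of Blum et al. (1993) with a pointwise form of the random-cut argument of Feige et al. (2011).

**Filtering and low-degree learning.** Our first stage adapts the multifilter for list-decodable mean estimation (Diakonikolas et al., 2018, 2020), a problem posed by Charikar et al. (2017). The adaptation handles unknown and arbitrarily small symbol probabilities. The second stage builds on low-degree learning (Linial et al., 1993; Blais et al., 2010) and on outlier removal with nonnegative polynomials relative to a known reference (Goel et al., 2024; Klivans et al., 2025). Here the references must themselves be learned.

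Section 2 defines the problem, Section 3 gives the method, and Section 4 states the guarantees. Proofs are in Appendix A.

## 2 Background

A row is $Z\in[q]^p$, with $q\ge2$ and law $\mu$. We identify measures with their mass functions. For a measure $m$, we write $m[f]=\sum_zm(z)f(z)$ and $|m|=m[1]$. Its marginal on a set $A$ of columns is $m_A$, with values $m(z_A)$.

Throughout, $B,d\ge1$ and $\varepsilon,\delta\in(0,1/2]$. The letter $c$ denotes a universal constant that may change between occurrences. We count arithmetic operations and treat linear programs and symmetric eigenproblems as polynomial-time primitives.

**Definition 2.1 (Random views).** Draw $\theta$ uniformly from $[0,1]$. Independently place each column in $S$ with probability $\theta/2$, place it in $T$ with probability $\theta/2$, and hide it otherwise. Set $X=Z_S$ and $Y=Z_T$. The learner receives $\theta,S,T$ and i.i.d. complete rows.

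The objects $P_{X,Y}$, $\kappa$ and $\sigma_i$ refer to the realized sets $S,T$. Our benchmark is

$$
\operatorname{opt}_d=\min_{\phi,\psi}\ \|\kappa-1-\phi^\top\psi\|_{L^1(P_X\otimes P_Y)},
$$

where the minimum is over all $\mathbb R^d$-valued functions of $X$ and of $Y$. It equals the $\ell_1$ error of the joint law implied by the best rank-$d$ model when the true marginals are supplied.

A small Hilbert–Schmidt norm and an accurate low-rank model have a common consequence.

**Proposition 2.2.** For any finite-valued pair, $\mathbb P(\kappa(X,Y)>B)\le\|\kappa\|_{L^2}^2/B$. Moreover,

$$
\mathbb P\bigl(\kappa(X,Y)>864(d+1)^3/\varepsilon^2\bigr)\le2\operatorname{opt}_d+\varepsilon .
$$

A *forest of depth $D$* is a sum of regression trees of depth at most $D$ whose splits test the value of one column. Equivalently, it is a function of *degree* at most $D$, that is, a sum of functions of at most $D$ columns each.

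Let $\nu$ be a product distribution with full support. For each column choose an orthonormal basis containing the constant function. Products of these functions form an orthonormal basis of $L^2(\nu)$. The conditional expectation $h_U=\mathbb E_\nu[h\mid Z_U]$ deletes the basis terms involving a column outside $U$.

A *$\delta$-subsample* $U$ omits each column independently with probability $\delta$. If all terms of $h$ have degree greater than $D$, then

$$
\mathbb E_U\|h_U\|_{L^2(\nu)}^2\le(1-\delta)^D\|h\|_{L^2(\nu)}^2. \tag{1}
$$

**Definition 2.3 (Cover).** The law $\mu$ is *$(M,\xi)$-covered* if there are product distributions $\pi_1,\dots,\pi_M$ with

$$
\Bigl|\Bigl(\mu-\sum_{j\le M}\pi_j\Bigr)_+\Bigr|\le\xi .
$$

The sum is not normalized, and repetitions are allowed. For example, a mixture of $k$ products conditioned on an arbitrary event of probability $1/2$ is $(2k,0)$-covered.

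## 3 The cover-and-fit method

The method first finds product distributions that cover the data. It then fits a forest as a density relative to each of them. Given $M,\delta,\varepsilon$, set

$$
t=\frac{\varepsilon}{4M},\qquad \lambda=\frac1{pq},\qquad L=\frac{10}{t^2},\qquad \Lambda=\frac{1000}{t^5},
$$

$$
J=(2/t)^{2/t}+1,\qquad C=\frac Mt\exp(6\Lambda/t+3),\qquad k=\lceil1/\varepsilon\rceil,
$$

$$
D=\lceil2\delta^{-k}\log(CJ/\varepsilon)\rceil,\qquad \Gamma=(2pq)^{2D},\qquad \gamma=\frac{\varepsilon}{J\Gamma^2}.
$$

Each stage uses its own sample of $n=(pq)^{cD}$ rows.

### 3.1 Finding the references

A *symbol* is a column together with one of its values. Let $\mathbf e(z)\in\{0,1\}^{pq}$ indicate the symbols in $z$. We identify a product distribution with its vector of symbol probabilities. The following recursion acts on weights $w$ on the sample, initially all equal to $1/n$.

**Algorithm 1: Filter$(w)$.**

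1. If $|w|<t$, stop. Otherwise let $v=w[\mathbf e]/|w|$.
2. Maximize $w[(u\cdot(\mathbf e-v))^2]$ subject to $\sum_s(v_s+\lambda)u_s^2=1$. If the maximum is at most $\Lambda$, output the product distribution $\nu_s=(v_s+\lambda)/(1+1/p)$ and stop. Otherwise put $\ell=u\cdot\mathbf e$ for a maximizer $u$.
3. If some $a\in\mathbb R$ satisfies $w(|\ell-a|>L)<t/2$, multiply $w$ by
$$1-\frac{(\ell-a)^2}{\max_{\operatorname{supp}w}(\ell-a)^2}$$
and recurse.
4. If there is no such $a$, branch. For each integer $1\le j\le2|w|/t$, let $a_j$ be the smallest number with $w(\ell\le a_j)\ge jt/2$. Recurse on the restriction of $w$ to $\{|\ell-a_j|\le L\}$.

Step 3 removes at least one sample point. Step 4 has at most $2/t$ branches, and each loses mass at least $t/2$. After adding the uniform distribution, we therefore have at most $J$ references $\nu_1,\nu_2,\dots$. All their symbol probabilities are at least $1/(2pq)$.

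### 3.2 Fitting the forests

Partition $[q]^p$ into cells $R_l$ according to which $\nu_l(z)$ is largest, breaking ties by index. Let $\chi_l(z)$ be the vector of orthonormal basis functions for $\nu_l$ of degree at most $2D$. It has at most $(pq)^{2D}$ entries, each bounded by $(2pq)^D$. Hence $\|\chi_l(z)\|_2\le\Gamma$.

Take fresh rows $z_1,\dots,z_n$, and simulate $z_1',\dots,z_n'$ from $\nu_l$. For $w,w'\in[0,1]^n$, put

$$
b=\frac1n\sum_iw_i\mathbf 1_{R_l}(z_i)\chi_l(z_i),\qquad
b'=\frac Cn\sum_iw_i'\chi_l(z_i').
$$

Let $b_0$ be the coordinate belonging to the constant function. Solve the linear program

$$
\max\ b_0\quad\text{subject to}\quad\|b-b'\|_\infty\le2\gamma, \tag{2}
$$

and set $\widehat\rho_l=b\cdot\chi_l$. The program retains as much data as it can while matching its moments to those of a bounded density. The final estimate is the signed measure

$$
\widehat\mu=\sum_l\widehat\rho_l\,\nu_l . \tag{3}
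$$

Each $\widehat\rho_l$ is a forest of depth $2D$, and each $\log\nu_l$ is a sum of stumps. Every marginal of $\widehat\mu$ can be evaluated by deleting basis terms, with no further fitting.

## 4 Theoretical Guarantees

### 4.1 The structure theorem

Let $\kappa_A(z)=\mu(z)/\bigl(\mu(z_A)\mu(z_{A^c})\bigr)$. For a uniformly random subset $A\subseteq[p]$, independent of $Z\sim\mu$, define

$$
\eta_B(\mu)=\mathbb P(\kappa_A(Z)>B).
$$

**Theorem 4.1.**

1. Every $\mu$ is $(M,\,6\eta_B(\mu)+\varepsilon)$-covered for some $M\le(2B)^{c/\varepsilon}$.
2. If $\mu$ is $(M,\xi)$-covered, then $\mu(\kappa_A>32M^3/\varepsilon^2)\le2\xi+\varepsilon$ for every $A$.

Neither bound involves $p$ or $q$. The quantity $\eta_B$ measures dependence only across a split, yet the cover constrains all the columns jointly.

### 4.2 Polynomial-time learning

**Theorem 4.2.** The method of Section 3, with $\varepsilon$ divided by a universal constant, uses $(pq)^{(M/\varepsilon)^c\delta^{-c/\varepsilon}}$ samples and operations. If $\mu$ is $(M,\xi)$-covered and $U$ is an independent $\delta$-subsample, then

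$$
\mathbb E\|\widehat\mu_U-\mu_U\|_1\le3\xi+\varepsilon .
$$

Combining the two theorems gives our main result. Its expectations include the views, the training sample and the randomness of the algorithm.

**Theorem 4.3.** For the random views of Definition 2.1, there is an algorithm using $(pq)^{(2B/\varepsilon)^{c/\varepsilon}}$ samples and operations whose output satisfies, for every $\mu$,

$$
\mathbb E\|\widehat P-P_{X,Y}\|_1\le18\,\mathbb P(\kappa(X,Y)>B)+\varepsilon . \tag{4}
$$

In particular, $(pq)^{(d/\varepsilon)^{c/\varepsilon}}$ samples and operations suffice to obtain, for every $\mu$,

$$
\mathbb E\|\widehat P-P_{X,Y}\|_1\le36\,\mathbb E\operatorname{opt}_d+\varepsilon . \tag{5}
$$

The signed measure $\widehat P$ and its marginals can be evaluated within the same time bound.

This controls all bounded queries at once. Normalizing the positive part of $\widehat P(x,\cdot)$ defines conditional laws whose mean $\ell_1$ error is at most $2\|\widehat P-P_{X,Y}\|_1$. The same bound then holds for the $L^1(P_X)$ error in $\mathsf Eg$, uniformly over $|g|\le1$.

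### 4.3 Recovering the singular structure

Norms in this subsection are taken under $P_X\otimes P_Y$.

**Corollary 4.4.** Fix $K,d,\varepsilon$, and suppose the random views satisfy $\mathbb E\|\kappa\|_{L^3}^3\le K$. With samples and operations polynomial in $pq$, one can construct an efficiently evaluable kernel $\widehat\kappa$ and $\mathbb R^d$-valued factors $\widehat\phi,\widehat\psi$ such that

$$
\mathbb E\|\widehat\kappa-\kappa\|_{L^2}\le\varepsilon,\qquad
\mathbb E\Bigl[\|\kappa-1-\widehat\phi^\top\widehat\psi\|_{L^2}-\Bigl(\sum_{i>d}\sigma_i^2\Bigr)^{1/2}\Bigr]\le\varepsilon .
$$

The subtracted term is the Eckart–Young optimum over the full $L^2$ spaces, which is the target of Ramos et al. (2026). The corollary needs no spectral gap, initialization or approximation assumption.

An $L^2$ bound alone would not allow recovery of the spectrum. A row made of symbols that occur nowhere else creates a singular value equal to one, however rare that row is.

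### 4.4 Why the views must be random

**Proposition 4.5.**

1. Suppose each column has a prescribed side but is still revealed at a uniformly random rate. There are families of binary tables with $\operatorname{opt}_1=0$ for all views on which expected error below $1/5$ requires $2^{\Omega(p/\log p)}$ samples.
2. Suppose the split is random but $\theta=1$. There are families of $(2,0)$-covered binary tables on which expected error below $1/2$ requires more than $2^{p-2}$ samples. Thus (4) fails in this setting.
3. A polynomial-time algorithm with an evaluable output satisfying (5) for $\theta=1$ and $d=1$ would learn parities with constant noise in polynomial time.

## 5 Conclusion

For random views of a finite-valued table, an accurate low-rank model implies efficient learning of the joint law, whatever its factors are. A few product distributions must cover the table, and hiding some columns makes the densities relative to them close to shallow forests.

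The exponents are large, and we make no claim of practical efficiency. We do not analyze the FSNM iteration itself. The bounds are uninformative when random views have a very large density ratio, as happens for a long, strongly dependent Markov chain. By Proposition 2.2, no model of small rank is then accurate. It remains open whether greedy boosting attains a similar guarantee and whether the factor $36$ can be reduced to one.

## A Proofs

### A.1 Proofs for Section 2

**Lemma A.1.** Suppose the law of a pair satisfies $P\le\sum_{j\le M}\alpha_j\otimes\beta_j+\zeta$, where $\alpha_j,\beta_j$ are distributions and $\zeta\ge0$. Then $P(\kappa>32M^3/\varepsilon^2)\le2|\zeta|+\varepsilon$.

**Proof.** Write $P=\sum_jP_j+\zeta'$ with $0\le P_j\le\alpha_j\otimes\beta_j$ and $0\le\zeta'\le\zeta$. Put $t=\varepsilon/(4M)$.

Each of the sets $\{P_X<t\alpha_j\}$ and $\{P_Y<t\beta_j\}$ has $P$-probability at most $t$. Outside them, $P_j\le t^{-2}P_X\otimes P_Y$. Hence

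$$
|(P-Mt^{-2}P_X\otimes P_Y)_+|\le|\zeta|+2Mt .
$$

Where $\kappa>2Mt^{-2}$, this positive part exceeds $P/2$. ∎

**Proof of Proposition 2.2.** The first bound is Markov's inequality, because $\mathbb E\,\kappa(X,Y)=\|\kappa\|_{L^2}^2$.

For the second, take optimal factors and let $W=(1+\phi^\top\psi)\,P_X\otimes P_Y$. This matrix has rank at most $d+1$. Since $\operatorname{opt}_d\le2$, its entries have total absolute value at most $3$.

By Auerbach's lemma, the column space of $W$ has a basis $(f_i)$ with $\|f_i\|_1=1$ in which every coordinate of a vector is bounded by that vector's $\ell_1$ norm. Therefore

$$
|W(x,y)|\le\sum_i|f_i(x)|\,\|W(\cdot,y)\|_1 .
$$

The right side lies below a sum of $3(d+1)$ measures of the form $\alpha\otimes\beta$. Apply Lemma A.1 with $\zeta(x,y)=|P_{X,Y}(x,y)-W(x,y)|$. ∎

### A.2 Proof of Theorem 4.1

Part 2 follows from Lemma A.1. For part 1, write $\eta=\eta_B(\mu)$. The claim is trivial if $\eta>1/6$, so assume $\eta\le1/6$.

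**Step 1: from most splits to all splits.** Fix $z$ in the support of $\mu$. Put $h(F)=-\log\mu(z_F)$ and

$$
i_z(A)=\log\kappa_A(z)=h(A)+h(A^c)-h([p]).
$$

For fixed sets $F,F'$, let $\Delta(F,F')=h(F\cup F')+h(F\cap F')-h(F)-h(F')$. Summing over the support of $\mu_{F\cup F'}$ gives

$$
\mu[\exp\Delta(F,F')]=\sum\frac{\mu(z_F)\mu(z_{F'})}{\mu(z_{F\cap F'})}\le1 .
$$

In particular, $\mu[\Delta(F,F')_+]\le1$.

Given $A$ and $R$, let $R'=R\triangle A$. Label the sets $R\cap R'$, $R\setminus R'$, $R'\setminus R$ and $(R\cup R')^c$ by $1,2,3,4$, and denote unions by juxtaposition. Then $R=12$, $R'=13$ and $A=23$. Expanding both sides verifies the identity

$$
i_z(A)=i_z(R)+i_z(R')+\Delta(12,24)+\Delta(13,34)+\Delta(124,134)+\Delta(2,3). \tag{6}
$$

Let $G$ be the set of $z$ for which at most one third of all sets $R$ have $i_z(R)>\log B$. Markov's inequality gives $\mu(G^c)\le3\eta\le1/2$.

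For $z\in G$ and any $A$, at least one third of all $R$ satisfy both $i_z(R)\le\log B$ and $i_z(R')\le\log B$. Averaging (6) over those $R$ gives

$$
i_z(A)\le2\log B+3\,\mathbb E_R\sum\Delta_+ ,
$$

where the sum has four terms and $R$ is uniform.

Put $\mu'=\mu(\cdot\mid G)$. Mutual information is the smallest divergence from a law under which the two sides are independent. Thus, for every $A$,

$$
I_{\mu'}(Z_A;Z_{A^c})\le\mathrm{KL}(\mu'\,\|\,\mu_A\otimes\mu_{A^c})\le2\log B+24+\log2\le I_0,
$$

where $I_0=2\log B+25$.

Since $\mu\le\mu'+\mathbf 1_{G^c}\mu$, it suffices to show that $\mu'$ is $(M,\varepsilon)$-covered. We now write $\mu$ for $\mu'$.

**Step 2: conditional dependence within each side.** Let $A$ be uniform and $V=A^c$. With $H$ denoting entropy, define

$$
\mathrm{TC}(A\mid V)=\sum_{i\in A}H(Z_i\mid Z_V)-H(Z_A\mid Z_V)\ge0 .
$$

The event $i\in V$ has probability $1/2$ and is independent of $V\setminus\{i\}$. Hence

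$$
\mathbb E\sum_{i\notin V}H(Z_i\mid Z_V)=\mathbb E\sum_{i\in V}H(Z_i\mid Z_{V\setminus\{i\}})\le\mathbb EH(Z_V)=\mathbb EH(Z_A).
$$

The inequality follows from the chain rule and the fact that conditioning reduces entropy. Thus $\mathbb E\,\mathrm{TC}(A\mid V)\le I_0$. By symmetry, we can fix a split with

$$
\mathrm{TC}(A\mid V)+\mathrm{TC}(V\mid A)\le2I_0 .
$$

**Step 3: random covering.** Write $x=z_A$ and $y=z_V$, and let $\kappa$ be their density ratio. Let $\pi_y$ be the product of the column marginals of $\mu(x\mid y)$. Then $\mathrm{TC}(A\mid V)$ is the mean divergence of $\mu(\cdot\mid y)$ from $\pi_y$.

Put $s=\varepsilon/15$ and $N=\exp((2I_0+1)/s)$. Call $(x,y)$ *good* if

$$
\mu(x\mid y)\le N\pi_y(x)\qquad\text{and}\qquad s\le\kappa(x,y)\le N .
$$

For distributions $P\ll Q$, we have $P[(\log(P/Q))_+]\le\mathrm{KL}(P\|Q)+1$. Each upper bound therefore fails with probability at most $s$. Also $\mu(\kappa<s)\le s$. Consequently, all $x$ outside a set of probability $6s$ satisfy $\mu(\text{good}\mid x)\ge1/2$.

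For such an $x$, an independent $y\sim\mu_V$ forms a good pair with probability at least $1/(2N)$, since $\kappa\le N$ on good pairs. Every good pair satisfies $\mu(x)\le(N/s)\pi_y(x)$.

Draw $m=\lceil2N\log(1/s)\rceil$ independent points $y_j$. Each such $x$ is missed with probability at most $s$. Hence some choice of the points gives

$$
\mu(x)\le\frac Ns\sum_{j\le m}\pi_{y_j}(x)
$$

outside probability $7s$. The same argument gives products $\pi'_1,\dots,\pi'_m$ on $V$. Using $\kappa\le N$ once more, outside probability $15s=\varepsilon$ we have

$$
\mu(x,y)\le\frac{N^3}{s^2}\sum_{j,l\le m}\pi_{y_j}(x)\pi_l'(y).
$$

Repeating each product $\lceil N^3/s^2\rceil$ times gives a cover with $M\le(2B)^{c/\varepsilon}$. ∎

### A.3 Proof of Theorem 4.2

We use the parameters of Section 3. Each of $M$, $1/t$, $C$, $J$ and $\Gamma$ is at most $(pq)^{O(D)}$. This gives the running time and lets us choose $n=(pq)^{cD}$ large enough for all the sampling estimates below.

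**Lemma A.2.** If $\mu$ is $(M,\xi)$-covered, then with probability at least $1-\varepsilon/(4\Gamma)$ the references satisfy

$$
|(\mu-C\max_l\nu_l)_+|\le\xi+\varepsilon .
$$

**Proof.** Write $\mu=\sum_j\mu_j+\zeta$ with $0\le\mu_j\le\pi_j$, $\zeta\ge0$ and $|\zeta|\le\xi$. For the analysis, label each sample point by the summand that generated it. Let $\widehat\mu_j$ give mass $1/n$ to each point labelled $j$.

**Step 1: the sampling event.** With the stated probability, the following hold for all $j$, all vectors $u$ and all sets $F$ of symbols:

$$
\widehat\mu_j[(u\cdot(\mathbf e-\pi_j))^2]\le\sum_s(\pi_{j,s}+\lambda)u_s^2, \tag{7}
$$

$$
|(\widehat\mu_j-\mu_j)(z\text{ avoids }F)|\le t. \tag{8}
$$

Indeed, $\mu_j\le\pi_j$ gives the population version of (7) with $\lambda=0$. The empirical second-moment matrix has expected Frobenius error at most $2p/\sqrt n$, so Markov's inequality gives (7). Hoeffding's inequality and a union bound over the $2^{pq}$ sets give (8).

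A component with $|\widehat\mu_j|<2t$ has $|\mu_j|\le3t$, and we discard it. Fix any other component and write $\pi=\pi_j$.

We follow one path of the recursion and maintain a set $F$ of symbols, initially empty. Let $\omega$ be the restriction of $w$ to points labelled $j$ that avoid $F$. We prove the invariant

$$
|\widehat\mu_j|-|\omega|\le t,\qquad\text{and hence}\qquad|\omega|\ge t .
$$

Enlarging $F$ will cost at most $t/2$ in total, and so will filtering.

**Step 2: depleted symbols.** Put $\beta=t^2/6$. At the start of each call, repeatedly add to $F$ one symbol $s\notin F$ with $\omega[\mathbf e_s]<\beta\pi_s$, until none remains. Each addition costs mass less than $\beta\pi_s$.

Write $\pi(F)=\sum_{s\in F}\pi_s$. Just before an addition, (7) with $u=\mathbf 1_F$ gives $t\,\pi(F)^2\le\pi(F)+1$. Thus $\pi(F)\le2/t$ before it and $\pi(F)\le3/t$ after it. The cumulative cost of the additions is at most $3\beta/t=t/2$.

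Once the additions stop, $v_s\ge\beta\pi_s$ for all $s\notin F$. Let $\pi'$ be $\pi$ with its entries in $F$ set to zero. Take any $u$ with $\sum_s(v_s+\lambda)u_s^2=1$, and put $\ell=u\cdot\mathbf e$ and $a_0=u\cdot\pi'$. Applying (7) to the restriction of $u$ to $F^c$ gives

$$
\omega[(\ell-a_0)^2]\le1/\beta,\qquad\text{so}\qquad\omega(|\ell-a_0|>L/2)\le t^2/4. \tag{9}
$$

In particular, the set $\{|\ell-a_0|\le L/2\}$ has $w$-mass greater than $t/2$.

**Step 3: filtering.** If step 3 of the algorithm applies, this set meets $\{|\ell-a|\le L\}$, so $|a-a_0|\le3L/2$. Therefore

$$
\omega[(\ell-a)^2]\le2/\beta+\tfrac92L^2\le5L^2,\qquad w[(\ell-a)^2]>\Lambda .
$$

The mass lost by $\omega$ is at most $5L^2/\Lambda=t/2$ times the mass lost by $w$.

If step 4 applies, some quantile $a_i$ lies within $L/2$ of $a_0$, and we follow its branch. By (9), $\omega$ loses at most $t^2/4$, while $w$ loses at least $t/2$. The ratio is again at most $t/2$.

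Since $w$ loses at most $1$ in total, the invariant holds. The path always has $|w|\ge t$, so it ends by outputting a reference $\nu$.

**Step 4: domination.** At termination, (9) and the stopping rule give, for every normalized $u$,

$$
t\,(u\cdot(\pi'-v))^2\le2\omega[(\ell-a_0)^2]+2w[(\ell-u\cdot v)^2]\le3\Lambda .
$$

Put $x_s=v_s+\lambda$. Maximizing over $u$ gives $\sum_s(\pi_s'-v_s)^2/x_s\le3\Lambda/t$. Since $\sum_s\lambda^2/x_s\le1$, it follows that

$$
\sum_s(\pi'_s-x_s)^2/x_s\le6\Lambda/t+2 .
$$

Over the symbols of a single column, $\sum(\pi_s')^2/x_s\le1+\sum(\pi_s'-x_s)^2/x_s$. Multiply these inequalities over the columns and use $(1+1/p)^p\le\exp(1)$. With $\pi'(z)=\pi(z)\mathbf 1[z\text{ avoids }F]$, we obtain

$$
\sum_z\pi'(z)^2/\nu(z)\le\exp(6\Lambda/t+3)=tC/M .
$$

By Markov's inequality, $\pi'\le(C/M)\nu$ outside a set of $\pi'$-mass at most $t$. The invariant and two applications of (8) give $\mu_j(z\text{ meets }F)\le3t$. On rows avoiding $F$, we have $\mu_j\le\pi'$.

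Thus $\mu_j\le(C/M)\nu$ apart from mass $4t$. Summing over $j$ proves the lemma, since $4Mt=\varepsilon$. ∎

A polynomial can be very large on the uncovered part of $\mu$. The next lemma lets us test only against squares, for which that part contributes with a known sign.

**Lemma A.3.** Let $\nu$ be a product distribution with full support, let $|h|\le C$, and put $\tau=(1-\delta^k)^{D/2}$. There is a function $Q$ of degree at most $D$, with $\|Q\|_{L^2(\nu)}\le1$, such that for a $\delta$-subsample $U$,

$$
\mathbb E_U\,\nu[(h_U)_+]\le\nu[hQ^2]+\frac2k\,\nu[|h|]+2C\tau .
$$

**Proof.** Let $f=\mathbb E_U\mathbf 1[h_U>0]$. The left side equals $\nu[hf]$.

The binomial series is $\sqrt f=1-\sum_{j\ge1}\alpha_j(1-f)^j$, where $\alpha_j\ge0$, $\sum_j\alpha_j=1$ and $\sum_{j>k}\alpha_j=4^{-k}\binom{2k}k\le k^{-1/2}$. Let

$$
r=1-\sum_{j\le k}\alpha_j(1-f)^j\in[0,1].
$$

Then $0\le r-\sqrt f\le k^{-1/2}(1-f)^k$. Since $\sqrt f\,(1-f)^k\le1/(2\sqrt k)$, we obtain $0\le r^2-f\le2/k$.

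The function $(1-f)^j$ is an average of indicators, each depending only on the union $U'$ of $j$ independent copies of $U$. This union is a $\delta^j$-subsample. If $g$ has unit norm and only terms of degree greater than $D$, then (1) gives, for $j\le k$,

$$
|\nu[g(1-f)^j]|\le\mathbb E\|g_{U'}\|_{L^2}\le\tau .
$$

Hence the projection $Q$ of $r$ onto degree at most $D$ satisfies $\|r-Q\|_{L^2}\le\tau$ and $\|Q\|_{L^2}\le1$. Cauchy–Schwarz gives $\nu[|r^2-Q^2|]\le2\tau$. Replacing $f$ by $r^2$ and then by $Q^2$ proves the claim. ∎

**Proof of Theorem 4.2.** Condition on the first stage and fix a cell. Write $\nu=\nu_l$, $\chi=\chi_l$, $m=\mathbf 1_{R_l}\mu$ and $\xi_l=|(m-C\nu)_+|$. On the event of Lemma A.2, $\sum_l\xi_l\le\xi+\varepsilon$.

**Step 1: passing to population measures.** The convex set $\{m'[\chi]:0\le m'\le m\}$ has support function $u\mapsto m[(u\cdot\chi)_+]$. Its empirical counterpart is the set of possible vectors $b$.

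The Hausdorff distance between compact convex sets is the largest difference of their support functions on the unit ball. Symmetrization and contraction bound its expectation here by $4\Gamma/\sqrt n$. For $C\nu$ and the possible vectors $b'$, the bound is $4C\Gamma/\sqrt n$. With probability at least $1-\varepsilon/(4\Gamma)$, these distances are at most $\gamma$ in every cell. We work on this event.

The moment vector of $\min(m,C\nu)$ belongs to both population sets. The optimum of (2) therefore has $b_0\ge|m|-\xi_l-\gamma$. Passing back from the optimal $b,b'$, we find $0\le m'\le m$ and $0\le\rho\le C$ such that, with $\gamma'=4\gamma\Gamma$,

$$
|m-m'|\le\xi_l+2\gamma,\qquad
\|m'[\chi]-\nu[\rho\chi]\|_2\le\gamma',\qquad
\|b-\nu[\rho\chi]\|_2\le\gamma'. \tag{10}
$$

**Step 2: comparison after subsampling.** Write $m'=g\nu+\zeta$, where $g\nu=\min(m',C\nu)$. Then $\zeta\ge0$ and $|\zeta|\le\xi_l$. The function $h=g-\rho$ satisfies

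$$
|h|\le C,\qquad\nu[|h|]\le2|m|+\gamma',\qquad-\nu[h]\le\xi_l+\gamma' .
$$

Take $Q$ from Lemma A.3. Its square has degree at most $2D$, and $\|Q^2\|_{L^2}\le\|Q\|_\infty\le\Gamma$. By (10),

$$
\nu[hQ^2]=(m'-\rho\nu)[Q^2]-\zeta[Q^2]\le\gamma'\Gamma .
$$

Since $\nu[|h_U|]=2\nu[(h_U)_+]-\nu[h]$, Lemma A.3 yields

$$
\mathbb E_U\,\nu[|h_U|]\le\xi_l+8|m|/k+4C\tau+7\gamma'\Gamma .
$$

The last inequality in (10), together with (1), gives $\mathbb E_U\,\nu[|(\rho-\widehat\rho_l)_U|]\le\gamma'+C\tau$. Now use the decomposition

$$
m-\widehat\rho_l\nu=(m-m')+\zeta+h\nu+(\rho-\widehat\rho_l)\nu .
$$

It shows that

$$
\mathbb E_U\|(m-\widehat\rho_l\nu)_U\|_1\le3\xi_l+8|m|/k+5C\tau+36\gamma\Gamma^2 .
$$

**Step 3: summing over cells.** The choice of $D$ gives $\tau\le\varepsilon/(CJ)$. The sum over cells is therefore at most $3\xi+52\varepsilon$.

The two sampling events fail with total probability at most $\varepsilon/(2\Gamma)$. In all cases $\|\widehat\mu\|_1\le\Gamma$, because $\|b\|_2$ is at most $\Gamma$ times the empirical mass of its cell. Failure thus adds at most $\varepsilon$ to the expected error. Dividing $\varepsilon$ by $53$ completes the proof. ∎

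### A.4 Remaining proofs for Section 4

**Proof of Theorem 4.3.** Put $\delta=\varepsilon/5$ and $U=S\cup T$. If $\theta>1-\delta$, output zero. This contributes $\delta$ to the expected error.

Otherwise let $\theta'=\theta/(1-\delta)$, which is uniform on $[0,1]$ given this case. Enlarge $U$ to $U'$ by adding each hidden column independently with probability $(\theta'-\theta)/(1-\theta)$. Then $U'$ contains each column independently with probability $\theta'$. Given $U'$, the set $U$ is a $\delta$-subsample of it.

In particular, $U'$ has the unconditional law of $S\cup T$. Revealed columns are split uniformly, so

$$
\mathbb E\,\eta_B(\mu_{U'})=\mathbb P(\kappa(X,Y)>B).
$$

Apply Theorems 4.1 and 4.2 to the table $Z_{U'}$, both with accuracy $\varepsilon/5$, and output the marginal on $U$. (If $U'$ is empty, there is nothing to estimate.) Given $U'$, the fit is independent of $U$. The expected error is at most

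$$
\delta+3\bigl(6\,\mathbb P(\kappa(X,Y)>B)+\varepsilon/5\bigr)+\varepsilon/5,
$$

which is (4). For (5), use (4) with accuracy $\varepsilon/2$ and Proposition 2.2 with accuracy $\varepsilon/36$. ∎

**Proof of Corollary 4.4.**

**Step 1: the kernel.** Let $\xi=\|\widehat P-P_{X,Y}\|_1$. Since $\mathbb P(\kappa(X,Y)>B)\le K/B^2$, Theorem 4.3 makes $\mathbb E\xi$ smaller than any prescribed constant in polynomial time.

Put $P=P_{X,Y}$, $Q=P_X\otimes P_Y$ and $\widehat Q=\widehat P_X\otimes\widehat P_Y$. Fix $b\ge1$. Let $\widehat\kappa$ be $\widehat P/\widehat Q$ clipped to $[0,b]$, and zero where $\widehat Q\le0$. Checking the cases $\widehat\kappa>\min(\kappa,b)$ and $\widehat\kappa<\min(\kappa,b)$ gives the pointwise inequality

$$
|\widehat\kappa-\min(\kappa,b)|\,Q\le|\widehat P-P|+b\,|\widehat Q-Q| .
$$

If $\xi\le1$, then $\|\widehat Q-Q\|_1\le3\xi$, and so $\|\widehat\kappa-\min(\kappa,b)\|_{L^2}^2\le4b^2\xi$. This last bound is trivial if $\xi>1$. Since $(\kappa-b)_+^2\le\kappa^3/b$, we obtain

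$$
\mathbb E\|\widehat\kappa-\kappa\|_{L^2}^2\le8b^2\,\mathbb E\xi+2K/b .
$$

Choosing $b$ first and then the accuracy in Theorem 4.3 makes the right side at most $(\varepsilon/4)^2$.

**Step 2: the factors.** We sample rows and columns of the kernel, following Frieze et al. (2004). Let $W=\widehat\kappa-1$, so $|W|\le b$, and let $\sum_is_if_i\otimes g_i$ be its singular value decomposition. Fix $a\in(0,1)$. Deleting the terms with $s_i<a$ from its rank-$d$ truncation costs at most $a\sqrt d$.

For each remaining term,

$$
f_i=s_i^{-1}\mathbb E[W(\cdot,Y)g_i(Y)],\qquad g_i=s_i^{-1}\mathbb E[W(X,\cdot)f_i(X)] .
$$

Thus $|f_i|,|g_i|\le b/a$. Replacing either expectation by an average over $m$ independent draws has root mean square $L^2$ error at most $b/(a\sqrt m)$.

Up to arbitrarily small expected error, the truncation is therefore $\phi^\top\psi$ with factors spanned by $m$ sampled sections of $W$ on each side. The coefficients are bounded by $b^2/a^2$. Restrict them to a fine finite grid. Select the candidate with the smallest empirical squared distance to $W$ on fresh pairs from $P_X\otimes P_Y$.

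The number of candidates and their bounds depend only on $b,d,\varepsilon$. By Hoeffding's inequality, a constant number of pairs makes the expected excess distance over the best rank-$d$ approximation of $W$ at most $\varepsilon/2$. Passing from $W$ to $\kappa-1$ adds at most $2\,\mathbb E\|\widehat\kappa-\kappa\|_{L^2}\le\varepsilon/2$. ∎

**Proof of Proposition 4.5.** Let $V$ be uniform on $\{0,1\}^m$, and let $f$ be a uniformly random Boolean function. With at most $2^{m-1}$ samples of $(V,f(V))$, at least half the inputs are unseen. At each unseen input, the mass $2^{-m}$ is equally likely to lie in either of two cells. Every estimate of the joint law therefore has expected $\ell_1$ error at least $1/2$.

For part 1, repeat each of the $m+1$ bits in $\lceil\log_2(10(m+1))\rceil$ columns. Assign the copies of $V$ to $X$ and the copies of $f(V)$ to $Y$. Then $Y$ takes at most two values, so $\operatorname{opt}_1=0$. When $\theta\ge1/2$, every bit has a revealed copy with probability at least $9/10$. The expected error is at least $\frac12\cdot\frac9{10}\cdot\frac12>\frac15$.

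For part 2, use each bit once, so $p=m+1$. The law is at most twice the uniform distribution and is therefore $(2,0)$-covered. By Theorem 4.1, the right side of (4) is below $1/2$ for suitable constants $B$ and $\varepsilon$.

For part 3, we use the parity example of Kearns et al. (1994). A labelled example of a noisy parity has law

$$
\mu(z)=2^{-p}\Bigl(1+a\prod_{i\in F}z_i\Bigr)
$$

on $\{\pm1\}^p$, with constant $a>0$. Every split has $\operatorname{opt}_1=0$. Taking $\varepsilon=a/100$ in (5) gives error at most $a/8$ with probability greater than $9/10$.

On that event, the sign of $\widehat P(z)-2^{-p}$ agrees with the parity on at least $7/8$ of all $z$. Comparing this sign at a random $z$ and at $z$ with coordinate $i$ flipped decides whether $i\in F$ with probability at least $3/4$. Repetition recovers $F$. ∎
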